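\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\def\eps{\varepsilon}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathcal{V}}
\DeclareMathOperator{\Cal}{Cal}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{claim}{Claim}

\title{Calibration with Bounded Memory:\\ Two, Three and Four Outcomes are All Different}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rounds a randomized forecaster with $S$ bits of memory needs to become $\eps$-calibrated against an adversary who can read that memory. Let $\kappa=\ln(1/\eps)/\ln S$. The answer is $(1/\eps)^{\Theta(1)}$ for two outcomes, $(1/\eps)^{\Theta(\sqrt\kappa)}$ for three, and $(1/\eps)^{\Theta(\kappa)}$ for any larger fixed number. Thus polylogarithmic memory and polynomially many rounds are compatible only in the binary case. The upper and lower bounds both come from an equivalence between forecasters and scoring rules that elicit the answer of Blackwell's halfspace oracle.
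\end{abstract}

\section{Introduction}

A sequence of probability forecasts is \emph{calibrated} if, on the rounds with any given forecast, the outcomes average to about that forecast \cite{dawid}. Foster and Vohra \cite{fv} proved that a randomized forecaster can achieve this against an adversary. The classical methods keep a ledger with one running error for each point of an $\eps$-grid, and choose each forecast so that the ledger is unlikely to grow.

Abernethy, Bartlett and Hazan \cite{abh} showed that Blackwell approachability \cite{blackwell} reduces to online linear optimization together with a \emph{halfspace oracle}. From this they obtained a binary forecaster that consults only $O(\log\frac1\eps)$ ledger entries per round, although it stores them all. Abernethy and Mannor \cite{am} then asked whether efficient calibration is possible with more outcomes. Cutting planes now give a fast halfspace oracle in any dimension \cite{evi,fp}, which leaves the cost of the ledger. For two outcomes, the tracking forecast of Mannor, Shamma and Arslan \cite{msa} does without it. Can one calibrate for every fixed number of outcomes with $\mathrm{polylog}(1/\eps)$ bits and $\mathrm{poly}(1/\eps)$ rounds?

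Randomization gives some reason for hope, since a forecaster can keep a small unbiased sample of its ledger. We show that the answer is nevertheless no, provided the adversary sees the forecaster's memory, and we find the whole tradeoff. With polylogarithmic memory, the logarithm of the number of rounds is of order
\[
\ln\tfrac1\eps\quad\text{(two outcomes)},\qquad
\frac{\ln^{3/2}\frac1\eps}{\sqrt{\ln\ln\frac1\eps}}\quad\text{(three)},\qquad
\frac{\ln^{2}\frac1\eps}{\ln\ln\frac1\eps}\quad\text{(four or more)}.
\]

The proofs remove time from the problem. Imagine an agent who knows the halfspace given to Blackwell's oracle. We offer a finite menu, in which each option names a forecast distribution and pays an affine function of the halfspace's normal vector. We want every nearly best option to be a correct oracle answer. Such menus turn out to be equivalent to forecasters: options correspond to memory states, and the size of the payments corresponds to the number of rounds. The difficulty is that the agent may misreport small coordinates in order to collect on large ones. In the plane this can be held in check, essentially because a convex region has few sharp corners. In three dimensions a region can have a sharp edge along its whole rim.

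\paragraph{Related work}
Lehrer and Solan \cite{ls} studied approachability with bounded memory, and Foster and Hart \cite{fh} gave smoothly calibrated procedures with finite recall. Mannor, Shamma and Arslan \cite{msa} raised the conflict between memory and universality; beyond two outcomes their guarantee restricts the outcome sequence. Hazan and Kakade \cite{hk} proved a conditional hardness result for a growing number of outcomes. Our bounds are unconditional and apply to three. The high-dimensional forecasters of \cite{peng,fgms,fm} improve the dependence on the number of outcomes, which is a different regime from ours. Memory bounds for the experts problem appear in \cite{swxz,pr}, and our adversary is the white-box adversary of streaming \cite{whitebox}.

We borrow several ideas. Solving the oracle problem by cutting planes goes back to \cite{papr,nor}; see also \cite{evi}. Our hierarchy of payments resembles the nested time scales of \cite{peng,fgms}. Our basic query is a discretized proper scoring rule \cite{savage}. The lower bounds pass repeatedly to a large projection of a color class, in the spirit of Raz and McKenzie \cite{rm}.

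\section{Preliminaries}

\subsection{Calibration with Bounded Memory}

The outcomes are the $d+1$ vertices of a simplex $\Delta\subset\reals^d$, and forecasts are points of $\Delta$. Norms are Euclidean. The dimension is fixed, constants may depend on it, and $\eps$ is sufficiently small. Changing the simplex changes errors by a constant factor, which all our arguments tolerate, so each proof uses a convenient simplex.

\begin{defn}
A \emph{forecaster with $S$ bits} has at most $2^S$ states and a fixed initial state. In round $t$, the state and $t$ determine a finitely supported distribution $w_t$ on $\Delta$. The adversary, knowing the history and the state, picks an outcome $y_t$. A forecast $p_t\sim w_t$ is then drawn. The next state is drawn from a distribution depending on $t$, $p_t$, $y_t$ and the current state. The calibration error is
\[
\Cal_T=\sum_{p}\Big\|\sum_{t\le T:\,p_t=p}(y_t-p)\Big\|.
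\]
Let $T_d(\eps,S)$ be the least $T\ge1$ for which some such forecaster has $\E\Cal_T\le\eps T$ against every adversary.
\end{defn}

\begin{thm}\label{thm:main}
Let $\ln^{10}(1/\eps)\le S\le1/\eps$ and $\kappa=\ln(1/\eps)/\ln S$. Then
\[
\ln T_d(\eps,S)=
\begin{cases}
\Theta\big(\ln\frac1\eps\big)& d=1,\\
\Theta\big(\sqrt\kappa\,\ln\frac1\eps\big)& d=2,\\
\Theta\big(\kappa\ln\frac1\eps\big)& d\ge3.
\end{cases}
\]
\end{thm}

Two features of the model should be kept in mind. First, it charges only for bits kept between rounds. The lower bounds therefore allow unlimited computation, and we make no claim about the time needed to compute the transitions in the upper bounds. Second, if the state is a function of past outcomes and forecasts, as in \cite{fv,abh}, our adversary is the usual adaptive one. We do not settle the case in which the forecaster can keep random bits secret.

\subsection{Fields and the Binary Case}

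A \emph{field} is a bounded map $\theta:\Delta\to\reals^d$. The error $\Cal_T$ is the maximum of $\sum_t\ip{\theta(p_t)}{y_t-p_t}$ over fields bounded by $1$. Given $\theta$, the halfspace oracle must find a distribution $w$ with a small value of
\[
\gap(w,\theta)=\max_{y\in\Delta}\ \E_{p\sim w}\ip{\theta(p)}{y-p}.
\]

A random last outcome forces $\E\Cal_T=\Omega(1)$, so for every $d$
\begin{equation}\label{eq:trivial}
T_d(\eps,S)=\Omega(1/\eps).
\end{equation}
The upper bound for $d=1$ is essentially that of \cite{msa}. Let $\Delta=[0,1]$, store $x_{t+1}=x_t+\eps^2(y_t-x_t)$ to precision $\eps^3$, and obtain $p_t$ by unbiased rounding of $x_t$ to an $\eps$-grid. Given $\theta$ bounded by $1$, let $F$ be an antiderivative of its piecewise linear interpolant on the grid. Then
\[
\E_{p\sim w_t}\,\theta(p)(y_t-p)=\eps^{-2}\big(F(x_{t+1})-F(x_t)\big)+O(\eps).
\]
Summing and adding the sampling error gives $\E\Cal_T=O(\eps^{-2}+\eps T+\sqrt{T/\eps})$.

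\section{Duality of Forecasters and Menus}

Let $\Theta$ be a compact convex set of coefficient vectors for a fixed finite list of fields. We use the same letter for a coefficient vector and the field it represents.

\begin{defn}
A \emph{menu} on $\Theta$ is a finite set $Q$ of options. Each option $q$ has a distribution $w_q$ on $\Delta$ and an affine payment $A_q:\Theta\to\reals$. Its \emph{regret} is the convex function
\[
r_q(\theta)=\max_{q'}A_{q'}(\theta)-A_q(\theta).
\]
The menu has \emph{weight} $\Lambda\ge1$ if $|A_q|\le\Lambda$ for all $q$. It has \emph{slack} $\alpha$ if $\gap(w_q,\theta)\le r_q(\theta)+\alpha$ for all $q$ and $\theta$.
\end{defn}

Fix an $\eps$-net $G\subset\Delta$ of size $O(\eps^{-d})$. Let $\Theta_G$ consist of the fields on $G$ bounded by $1$, extended to $\Delta$ by a fixed nearest-point rule. We now state the two reductions. Proofs omitted from the text are in the appendix.

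\begin{prop}\label{prop:up}
Suppose a menu on $\Theta_G$ has weight $\Lambda$ and slack $\alpha$, and its distributions are supported on $G$. Then there is a forecaster with state set $Q$ and time-independent rules such that $\E\Cal_T\le\alpha T+O(|G|\Lambda\sqrt T)$ for all $T$.
\end{prop}

\begin{prop}\label{prop:down}
Suppose a forecaster with $S$ bits guarantees $\E\Cal_T\le\eps T$. Let $\Theta$ consist of the combinations of $N$ given fields with coefficients in $[-C,C]$, where the fields are also bounded by the constant $C$. Then there is a menu on $\Theta$ with at most $2^ST$ options, weight $O(NT)$ and slack $O(N\eps)$.
\end{prop}

\section{Calibration in Small Memory via Menus}

In this section $\Delta$ has diameter $1$ and $\Theta=\Theta_G$. By Proposition~\ref{prop:up}, it suffices to construct a menu with at most $2^S$ options, slack $O(\eps)$, and $\ln\Lambda$ of the order claimed in Theorem~\ref{thm:main}.

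\subsection{From Queries to Menus}

Let $U=\eps^{-10}$ and $0<\eta\le\ln^{-2}(1/\eps)$. Put $\nu_i=(1+\eta)^i/2$ for $0\le i\le I$, where $I$ is least with $\nu_I\ge4U$.

A \emph{query} is a finite list of affine functions $f_j:\Theta\to[-U,U]$. It asks for the smallest of them and its value. An \emph{answer} is a pair $(j,i)$, with \emph{value} $\nu_i$ and \emph{score} $-f_j(\theta)/\nu_i-i\eta$. The \emph{shortfall} of an answer at $\theta$ is the best score minus its own score. For a history of answers, put
\[
\mu(\theta)=\max\{1,\ \eta^{-2}\cdot(\text{largest shortfall at $\theta$ in the history})\}.
\]
The history is \emph{honest} for $\theta$ if $\mu(\theta)=1$.

\begin{lem}\label{lem:answer}
Suppose the history contains the answer $(j,i)$. Then, for every $\theta\in\Theta$,
\[
f_j\le\nu_i(1+3\eta\mu)\ \text{ if } i<I,\qquad
\min_{j'}f_{j'}\ge\nu(1-3\eta\mu)\ \text{ whenever } \tfrac12<\nu\le\nu_i .
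\]
\end{lem}

A \emph{search} adaptively asks batches of at most $1/\eta$ queries and then outputs a distribution on $G$. A query is \emph{legal} after a history if its functions satisfy, for all $\theta\in\Theta$,
\[
f_j(\theta)\ge-\mu(\theta)/\eta,\qquad\text{and}\qquad f_j(\theta)\ge1\ \text{ when }\mu(\theta)=1.
\]
The first condition limits what the agent can gain from an earlier lie. By Lemma~\ref{lem:answer}, an honest history of legal queries never contains an answer with $i\in\{0,I\}$. Our searches stop with an arbitrary output after such an answer.

\begin{lem}\label{lem:compile}
Suppose a search asks at most $D$ batches, all its queries are legal, and its output has gap at most $\alpha$ at $\theta$ whenever its history is honest for $\theta$. Then its complete histories are the options of a menu with slack $\alpha$ and weight $U\eta^{-O(D)}$.
\end{lem}

\paragraph{Reading a point}
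Suppose a coordinate $z$ of $\theta(p)$ satisfies $|z-c|\le g\mu$ for all $\theta$. Initially this holds with $c=0$ and $g=1$. The one-function query $2+(z-c)/g$ is legal. A value $\nu>4$ is dishonest, and we then stop. Otherwise Lemma~\ref{lem:answer} lets us replace $(c,g)$ by $(c+g(\nu-2),12\eta g)$. We can therefore \emph{read} $\theta(p)$ to accuracy $\eps/4$ in $O(1+\ln\frac1\eps/\ln\frac1\eta)$ batches, at many points in parallel.

\paragraph{Survivors}
Each search will \emph{select} some points of $\Delta$. Call $y^*\in\Delta$ a \emph{survivor} if $\ip{\theta(p)}{y^*-p}>\eps$ for every selected $p$. If there is no survivor, the minimax theorem gives a distribution on the selected points with gap at most $\eps$. The search ends by reading all selected points, minimizing the estimated gap, and rounding the minimizer to $G$. On an honest history with no survivor, the output has gap $O(\eps)$.

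If $y^*$ is a survivor, then every point $y$ of
\[
Y^*=y^*+\tfrac\eps2(\Delta-y^*)
\]
has $\ip{\theta(p)}{y-p}>\eps/2$ for all selected $p$. To rule this out we maintain a convex set $Y$, initially $\Delta$, which must contain $Y^*$, and we make its volume smaller than $\vol Y^*$. Selection stops after a fixed number of steps, or earlier if $\vol Y=0$.

We use two elementary facts. A convex body $Y$ has an \emph{enclosing box} of volume at most $d!\vol Y$ whose sides are at most the diameter of $Y$. (Take one side along a diameter and induct on the projection.) Next, if a box $\Pi$ is cut into $M^d$ equal boxes and a convex set $Y'\subset\Pi$ contains none of them, then
\begin{equation}\label{eq:grid}
\vol Y'\le 2d^{3/2}\vol\Pi/M.
\end{equation}
Indeed, when $\Pi$ is the unit cube, $Y'$ has inradius at most $\sqrt d/M$ and surface area at most $2d$.

\subsection{Any Number of Outcomes}

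\begin{proof}[Proof of the upper bound for $d\ge3$]
Take $\eta=\eps^2$ and $M=\lceil S^{1/(2d)}\rceil$. In each step, cut an enclosing box of $Y$ into $M^d$ boxes, and select and read the center $p$ of each one contained in $Y$. Intersect $Y$ with the sets $\{y:\ip{\hat\theta(p)}{y-p}\ge0\}$, where $\hat\theta$ is the estimate.

Suppose the history is honest and has a survivor. Then each $\hat\theta(p)$ is nonzero and $Y^*$ is retained. By \eqref{eq:grid}, each step multiplies the volume by $O(1/M)$, which gives a contradiction after $O(\kappa)$ steps. A history has $O(M^d\ln^2\frac1\eps)\le S$ bits, and Lemma~\ref{lem:compile} gives $\ln\Lambda=O(\kappa\ln\frac1\eps)$.
\end{proof}

\subsection{Three Outcomes}

Every step above costs a factor $\mathrm{poly}(1/\eps)$ in weight, because $\theta(p)$ may be very small. But if the signs of its coordinates are already known, one cheap batch reveals its direction, whatever its size. In the plane we can arrange to know the signs wherever they will be needed.

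\paragraph{The Setup}
Let $M=\lceil S^{1/10}\rceil$ and define
\[
\ln R=\sqrt{\ln\tfrac1\eps\,\ln M},\qquad
k=\Big\lceil\frac{\ln(1/\eps)}{\ln R}\Big\rceil=\Big\lceil\frac{\ln R}{\ln M}\Big\rceil=\Theta(\sqrt\kappa).
\]
Thus $\ln\frac1\eps\le M\le R\le1/\eps$. Put $\eta=R^{-10}$ and $\beta=R^{-3}$.

The search has $5k$ phases. Each phase uses coordinates in which an enclosing box of the current $Y$ is the unit square, so that $Y$ starts with area at least $1/2$. We transform $\theta$ so as to preserve $\ip{\theta(p)}{y-p}$; its coordinates $\theta_1,\theta_2$ then lie in $[-1,1]$. Let $P$ be the set of points of $\beta\mathbb Z^2$ in this starting region. It has at most $n=R^7$ points.

We partition $P$ into \emph{cells}. Each cell has a \emph{level} $g$ and signs $s_1,s_2$, with the guarantee
\begin{equation}\label{eq:level}
s_i\theta_i(p)\ge-g\,\mu(\theta)\qquad\text{for $i=1,2$, all $p$ in the cell and all $\theta\in\Theta$}.
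\end{equation}
Initially there is one cell, with $g=1$. When a cell is split, its parts inherit its level and signs. A cell is \emph{ripe} if $g\le\eps$. Write $x_i(p)=2+s_i\theta_i(p)/g$, so that $x_i(p)\ge2-\mu$.

\paragraph{Cutting and Testing}
To \emph{cut at} $p\in P$, select $p$ and ask the legal queries $x_1(p)$ and $x_2(p)$. Convert their values into an estimate $\hat\theta(p)$, and intersect $Y$ with
\[
H(p)=\{y:\ip{\hat\theta(p)}{y-p}\ge-R^{-8}\|\hat\theta(p)\|\}.
\]
On an honest history, $|\hat\theta_i(p)-\theta_i(p)|\le4\eta(2g+|\theta_i(p)|)$. If $\|\theta(p)\|\ge g/(4R)$, the relative error is $O(R^{-9})$, and the cut retains every $y\in Y$ with $\ip{\theta(p)}{y-p}\ge0$. Any coordinate of size at least $g/(4R)$ is estimated with the correct sign.

\begin{lem}\label{lem:test}
For an unripe cell and a coordinate $i$, three legal queries produce one of two results.
\begin{enumerate}
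\item A sign for which the $i$th inequality of \eqref{eq:level} holds with $g/R$ in place of $g$.
\item Points $p^-,p^+$ of the cell such that, if the history is honest, $\pm s_i\theta_i(p^\pm)\ge g/(4R)$.
\end{enumerate}
In the second case we call the cell \emph{mixed} in coordinate $i$.
\end{lem}

\paragraph{The Search}
A \emph{cap} of $Y$ is its part on one side of a line parallel to an axis. The \emph{grid} of a convex set consists of the $2M+2$ lines that cut an enclosing box into $M^2$ equal rectangles. Algorithm~\ref{alg:phase} describes a phase.

\begin{algorithm}[h]
\caption{One phase, ended early if the area of $Y$ falls to $1/R$}\label{alg:phase}
\begin{algorithmic}
\FOR{$25k$ steps}
\STATE In all four directions, take the caps with a fraction $2^{-j}$ of the area of $Y$, for $0\le j\le\lceil6\log_2R\rceil$
\STATE Split the cells according to the faces of the arrangement of the grids of these caps
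\STATE Test both coordinates of every unripe cell by Lemma~\ref{lem:test}
\STATE If a tested cell is mixed, cut at its points $p^\pm$; otherwise update its signs and divide its level by $R$
\ENDFOR
\FOR{$2k$ steps}
\STATE For each rectangle of the grid of $Y$ contained in $Y$, cut at the point of $P$ nearest its center
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{claim:ripe}
Suppose the history is honest and the first loop runs to completion. Then every $p\in P$ whose $\beta$-disc lies in the resulting $Y$ belongs to a ripe cell.
\end{claim}

\begin{proof}
Fix $p$ and $i$, and let $\lambda$ be the line through $p$ parallel to the $i$th axis. At any step, let $b$ be the distance from $\lambda$ to the nearer of the two supporting lines of $Y$ parallel to it. The part of $Y$ within distance $b$ of $\lambda$ is a cap; let $\Psi$ be its area. The quantity $\Psi$ never increases and stays in $[\beta^2,1]$.

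Each side of $\lambda$ holds at least a quarter of this cap. To see this, let $h(x)$ be the chord length at signed distance $x$ from $\lambda$. Concavity gives $h(x)\ge h(2x-b)/2$ on $[0,b]$, and we integrate.

Suppose the cell of $p$ is mixed in coordinate $i$. The cap lies in one of the algorithm's caps, of area at most $2\Psi$, whose enclosing box $\Pi$ has area at most $4\Psi$. The points $p,p^-,p^+$ lie in one rectangle of its grid. Translate $H(p^-)$ and $H(p^+)$ so that their boundaries pass through $p$. Within $\Pi\cap Y$, each translation loses area at most
\[
2\vol(\Pi)/M+2R^{-8}\le9\Psi/M .
\]
The two normals have $i$th coordinates of opposite signs, so some positive combination of them has $i$th coordinate zero. The intersection of the translated halfplanes therefore lies on one side of $\lambda$, or is a line. After the cuts, some side of the cap has area at most $18\Psi/M$. The new value of $\Psi$ is thus at most $72\Psi/M\le\Psi/\sqrt M$.

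Since $\beta^2=R^{-6}$, this happens at most $12k$ times for each $i$. In every other step the cell of $p$ is ripe or its level drops, and $k$ drops make it ripe.
\end{proof}

\begin{proof}[Proof of the upper bound for $d=2$]
Suppose the history is honest and has a survivor $y^*$. The cuts of the first loop retain $Y^*$, by Lemma~\ref{lem:test}.

In the second loop, the rectangles have sides at least $1/(2RM)$, which is much larger than $\beta$. Each selected $p$ is therefore in a ripe cell by Claim~\ref{claim:ripe}. Since $y^*$ lies in the unit square, $\|\theta(p)\|\ge\eps/\sqrt2\ge g/(4R)$, so these cuts also retain $Y^*$. Each passes within $2\beta$ of the center of its rectangle, so the new $Y$ contains no rectangle of the grid. By \eqref{eq:grid}, each step divides the area by at least $\sqrt M$, and the phase ends with area at most $1/R$.

Each phase thus divides the area by at least $R/2$. As $(R/2)^{5k}>4/\eps^2$, this contradicts $Y^*\subset Y$.

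On any history, a phase draws $O(kM\ln R)=O(M^3)$ lines, so it has $O(M^6)$ cells and $O(M^6)\le1/\eta$ queries per batch. Including the final reading, there are $D=O(k^2)=O(M)$ batches, and each answer has $O(M)$ bits. A history has $O(M^8)\le S$ bits. Lemma~\ref{lem:compile} gives
\[
\ln\Lambda=O(\ln U+k^2\ln R)=O\big(\sqrt\kappa\,\ln\tfrac1\eps\big).\qedhere
\]
\end{proof}

\section{Matching Lower Bounds via Menus}

Merging outcomes reduces the case $d>3$ to $d=3$. Fix a forecaster with $S$ bits and $\E\Cal_T\le\eps T$. We may assume $\ln T\le\ln^2(1/\eps)$. Let
\[
K=256S,\qquad L=\lfloor c_0\ln(1/\eps)/\ln K\rfloor
\]
for a small constant $c_0$. In view of \eqref{eq:trivial}, we may assume that $L$ exceeds any given constant. It then suffices to prove $T\ge K^{\Omega(L^2)}$ for $d=3$ and $T\ge K^{\Omega(L^{3/2})}$ for $d=2$.

\subsection{Trees of Zones}

Both proofs use a $K$-ary tree of depth $L$, in which a node counts as lying under itself. Each node $u$ has a \emph{zone} $D_u$. The root's zone is $\Delta$, and the zones of the children of $u$ are disjoint subsets of $D_u$. Each leaf has a \emph{target} point in its zone. The \emph{value} of a field at a point $p$, for a target $a$, is $\ip{\theta(p)}{a-p}$. A field is \emph{harmless} for $a$ if all its values for $a$ are nonnegative.

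Each proof lists $K^{O(L)}$ bounded fields and specifies a margin $\gamma\ge K^{-O(L)}$. Apply Proposition~\ref{prop:down} to these fields, with $C$ a sufficiently large constant. For small $c_0$, the resulting menu has slack at most $\gamma/4$. All its regrets are at most $V_0=K^{O(L)}T$, and $\ln(2|Q|)\le K/128$. Define the convex set
\[
\V_u=\{\theta\in\Theta:\ \ip{\theta(p)}{a-p}\ge\gamma\text{ for all $p\notin D_u$ and all targets $a$ under $u$}\}.
\]

We shall descend the tree. At each node we find a single option that is nearly best for many fields in $\V_u$, and its regret falls rapidly with the depth. Part (d) of the next lemma says that it cannot fall too far.

\begin{lem}\label{lem:tools}\
\begin{enumerate}
\item[(a)] An option that is best at the average of finitely many fields minimizes the sum of the regrets at those fields.
\item[(b)] A subset of $\{\pm1\}^m$ of density greater than $3/4$ has every signed unit vector $\pm e_i$ in its convex hull.
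\item[(c)] Color at least half of a finite product $\Omega_1\times\dots\times\Omega_K$ by options. Then some color class has a projection of density at least $127/128$ on some factor.
\item[(d)] Let $v\ne v'$ be leaves. If $\theta\in\V_v$ vanishes on $D_v$ and $\theta'\in\V_{v'}$ vanishes on $D_{v'}$, then $\max\{r_q(\theta),r_q(\theta')\}\ge\gamma/4$ for every $q$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Payments are affine. (b) Fix the $i$th sign and pair each vector with the one obtained by flipping all other signs. Some pair lies in the set. (c) Some class has density at least $1/(2|Q|)$, and its density is at most the product of the densities of its projections. (d) One of the two zones has $w_q$-mass at most $1/2$, and the corresponding gap is at least $\gamma/2$.
\end{proof}

\subsection{Four Outcomes}

\paragraph{The Setup}
We place the children of each node around the rim of a flat disc. Let $\rho=K^4$, $b=1/20$ and $\lambda_k=\rho^{-2k}$. Each node $u$ has affine coordinates $(X_u,Z_u)\in\reals^2\times\reals$, and its zone is the cylinder $\{\|X_u\|\le2,\ |Z_u|\le2\}$. The exception is the root, which has the standard coordinates and whose zone $\Delta$ is chosen to contain that cylinder. The target of a leaf is the origin of its coordinates.

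Assign the children $v$ of $u$ equally spaced unit vectors $c_v\in\reals^2$, and put
\[
H_v=1-\ip{c_v}{X_u},\qquad X_v=\rho(X_u-c_v),\qquad Z_v=\rho^2(Z_u+bH_v).
\]
On $D_v$ we have $\|X_u-c_v\|\le2/\rho$ and $|Z_u|\le1/\rho$, so the zones are nested and disjoint as required. If $u$ has depth $k$, define
\[
n_v=\lambda_k1_{D_v}\nabla(Z_u+bH_v),\qquad o_v=\lambda_k1_{D_v}\nabla(-Z_u+bH_v).
\]
The \emph{pull} $\pi_v$ vanishes outside $D_u\setminus D_v$. At a point $p$ of that set it equals $-\lambda_{k+1}\nabla F$, where $F$ is the affine function $\mathrm{sign}(Z_v(p))Z_v$ if $|Z_v(p)|>2$, and $\ip{X_v(p)/\|X_v(p)\|}{X_v}$ otherwise. Its value there is at least $\lambda_{k+1}/2$ for every target under $v$. The fields $n_v,o_v,\pi_v$ make up our list, and the recursions show that they are bounded by an absolute constant.

Let $E_u$ consist of the $2K$ fields $o_v,\pi_v$ with $v$ a child of $u$. For an internal node $v$ other than the root, let
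\[
F_v=\{2(n_v+o_v)\}\cup\{e/(8K):e\in E_v\}.
\]
A \emph{wall} of $v$ is a field $n_v+\sum_{f\in F_v}\sigma_ff$ with signs $\sigma_f=\pm1$.

\begin{lem}\label{lem:rim}
The fields $n_v$ and $o_v$ are harmless for all targets under siblings of $v$. Every wall of $v$ is harmless for all targets not under the parent of $v$.
\end{lem}

The first assertion is where three dimensions are used. The fields $n_v$ and $o_v$ are nearly opposite, yet both are harmless for all the siblings.

\paragraph{The Descent}
A \emph{pattern} $\omega$ at $u$ assigns a bit $x_z$ and a wall to each internal node $z\ne u$ under $u$. Let $\Phi(\omega)$ be the sum of the assigned walls with $x_z=1$. Put
\[
\delta=K^{-L},\qquad g_k=\delta(64K^2)^{-k},\qquad V_k=(12K^2\delta)^kV_0,\qquad \gamma=\delta g_L\lambda_L/8 .
\]

\begin{claim}\label{claim:four}
For each $k\le L-1$ there are a node $u$ of depth $k$ and an option $q$ such that at least $31/32$ of the patterns $\omega$ at $u$ are \emph{good}, in the following sense. For every $e\in\pm E_u$, some $\theta\in\V_u$ with $r_q(\theta)\le V_k$ equals $\Phi(\omega)+g_ke$ on $D_u$.
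\end{claim}

\begin{proof}
At the root, any option will do. Assume the claim for some $k\le L-2$. Call $\theta$ a \emph{lift} of $\psi$ if $\theta\in\V_u$, $r_q(\theta)\le V_k$, and $\theta=\psi$ on $D_u$. The fields having lifts form a convex set. Write $g=g_k$ and $g'=g/(2K)$.

\emph{Averaging.} A \emph{reduced pattern} assigns to each child $v$ two bits $x_v,x'_v$ and a pattern $\omega_v$ at $v$. Ignoring the bits $x'_v$ and choosing the signs of the children's walls turns it into a pattern at $u$. By Markov's inequality, for at least half of the reduced patterns, more than $3/4$ of these choices are good. Fix such a reduced pattern and put
\[
\psi=\sum_v\big(x_vn_v+x'_vg'o_v+\Phi(\omega_v)\big).
\]
Lemma~\ref{lem:tools}(b) and convexity give lifts of all the fields
\begin{equation}\label{eq:lifts}
\psi\pm\tfrac g2\pi_v,\qquad \psi\pm x_vf\qquad(v\text{ a child of }u,\ f\in F_v).
\end{equation}
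This list has at most $6K^2$ entries. Choose a lift for each, let $\bar\theta$ be their average, and color the reduced pattern by an option $q'$ that is best at $\bar\theta$. Then $\bar\theta$ is a lift of $\psi$ and $r_{q'}(\bar\theta)=0$. By Lemma~\ref{lem:tools}(a), $r_{q'}\le6K^2V_k$ at each chosen lift.

\emph{Counting.} Lemma~\ref{lem:tools}(c) gives a color $q'$ and a child $v$ with the following property. For at least $31/32$ of the patterns $\omega_v$, there is a reduced pattern of color $q'$ extending $\omega_v$ with $(x_v,x'_v)=(0,1)$, and another with $(x_v,x'_v)=(1,0)$. Fix such an $\omega_v$, and fix $e\in\pm E_v$.

\emph{Mixing.} From the first reduced pattern, take $\bar\theta$ and the lift $\theta^1$ of $\psi+\frac g2\pi_v$. On $D_v$, both equal $\Phi(\omega_v)+g'o_v$. From the second, take the midpoint $\theta^2$ of the lifts of $\psi-2(n_v+o_v)$ and $\psi+e/(8K)$. On $D_v$, it equals $\Phi(\omega_v)-o_v+e/(16K)$. Set
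\[
\theta'=\frac{(1-\delta)\bar\theta+\delta\theta^1+g'\theta^2}{1+g'}\in\V_u .
\]
Then $r_{q'}(\theta')\le(\delta+g')6K^2V_k\le V_{k+1}$. On $D_v$ the terms $o_v$ cancel, leaving $\Phi(\omega_v)+g''e$ with $g''=g'/(16K(1+g'))\ge g_{k+1}$.

On $D_u\setminus D_v$, the field $\theta'$ consists of $\pi_v$, with coefficient at least $\delta g/4$, and terms that are harmless for targets under $v$ by Lemma~\ref{lem:rim}. Hence $\theta'\in\V_v$. A convex combination of the fields obtained for $e$ and $-e$ reduces $g''$ to $g_{k+1}$.
\end{proof}

\begin{proof}[Proof of the lower bound for $d\ge3$]
At depth $L-1$ the only pattern is empty, so it is good. Apply Claim~\ref{claim:four} with the pulls of two different leaves. Lemma~\ref{lem:tools}(d) gives $V_{L-1}\ge\gamma/4$, and hence $T\ge K^{L^2-O(L)}$.
\end{proof}

\subsection{Three Outcomes}

In the plane we put the children on a parabola. Outward fields now harm the siblings, and we must pay for a pull that overcomes them. This pull is cheap if we extract it from a wall that was tilted $\ell$ levels earlier, when the parabola looked much less flat. Each level then gains a factor $K^\ell$, but the outward fields must be scaled by $K^{-\ell^2}$. This limits $\ell$ to about $\sqrt L$.

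\paragraph{The Setup}
Let
\[
\ell=\lfloor\sqrt L\rfloor,\qquad \rho=K^6,\qquad \delta=K^{-\ell^2},\qquad t=K^{-2\ell},\qquad a_k=\rho^{-k-\ell},
\]
and put $V_j=K^{-\ell j}V_0$ for every integer $j$. Take $\Delta\supset[-1,1]^2$ and write its points as $p=(s,s^2+h)$.

The root has position $0$. A node at position $s_u$ and depth $k$ has children at positions $s_u+ia_k/(2K)$, for $1\le i\le K$. Unless it is the root, its zone is $\{|s-s_u|\le a_k,\ |h|\le4a_k^2\}$. A leaf at position $s_*$ has target $(s_*,s_*^2)$. Every leaf under $u$ has $|s_*-s_u|\le0.6a_k$.

The normal field $n(p)=(-2s,1)$ has value $(s_*-s)^2-h$. Put $n_u=1_{D_u}n$. For a child $v$ of $u$, the pull $\pi_v$ vanishes outside $D_u\setminus D_v$. On that set it equals $(\mathrm{sign}(s_v-s),0)$ if $|s-s_v|>a_{k+1}$, and $-\mathrm{sign}(h)\,n(p)$ otherwise. Its value there is at least $a_{k+1}^2$ for all targets under $v$. The fields $n_u,\pi_v$ make up our list.

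Suppose $p$ lies in the zone of a sibling of $v$, the target lies under $v$, and $b=|s_*-s|$. Then
\begin{equation}\label{eq:sibling}
\frac{a_k}{4K}\le b\le a_k,\qquad n\text{ has value in }[b^2/2,\,2b^2],\qquad \pi_v\text{ has value }b.
\end{equation}
Consequently, every pull has absolute value at most $b$ at this point and target.

\paragraph{The Descent}
Let $u$ have depth $k$. Call an internal node $z$ under $u$ \emph{near} if its depth $|z|$ is less than $k+\ell$, and \emph{far} otherwise. A \emph{pattern} at $u$ now assigns two bits $x_z,x'_z$ to every internal $z$ under $u$, including $u$. It also assigns a sign $\sigma_{z'}$ to each child $z'$ of a far node. Its field is
\[
\Phi(\omega)=\sum_z(x_z-\delta x'_z)\,n_z+\sum_{z\text{ far}}x_z\,\rho^{-|z|}\sum_{z'\text{ child of }z}\sigma_{z'}\pi_{z'} .
\]
Define
\[
\tau_{i,k}=\rho^{-i}K^{-\ell-1}4^{-(k+\ell-i)},\qquad
c_k=\frac{\delta\,\tau_{k,k}}{1+\delta},\qquad
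\gamma=\min_{k<L}\ t\,c_k\,a_{k+1}^2\ge K^{-O(L)} .
\]

\begin{claim}\label{claim:three}
For each $k\le L-1$ there are a node $u$ of depth $k$ and an option $q$ such that at least $31/32$ of the patterns $\omega$ at $u$ admit the following.
\begin{enumerate}
\item[(i)] A field $\theta\in\V_u$ that equals $\Phi(\omega)$ on $D_u$ and has $r_q(\theta)\le V_k$.
\item[(ii)] For each child $z'$ of each near node $z$, a direction $\xi_{z'}$ that equals $x_z\tau_{|z|,k}\pi_{z'}$ on $D_u$, with $\theta\pm\xi_{z'}\in\V_u$ and $r_q(\theta\pm\xi_{z'})\le V_{|z|-\ell}$.
\end{enumerate}
\end{claim}

\begin{proof}
At the root all these regret bounds are at least $V_0$, so any option will do. Assume the claim at depth $k$.

\emph{Cancelling the normal at $u$.} Delete the two bits of $u$. For at least $7/8$ of the remaining patterns, both extensions $(x_u,x'_u)=(0,1)$ and $(1,0)$ satisfy the claim. Combine their fields and directions with weights $1/(1+\delta)$ and $\delta/(1+\delta)$. The terms $n_u$ cancel, and all the regret bounds persist. For a child $v$ of $u$, keep only the contribution of the second extension: let $\zeta_v$ be $\delta/(1+\delta)$ times its direction $\xi_v$. Since $\delta V_{k-\ell}=V_k$, the combined field $\theta$ satisfies
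\begin{equation}\label{eq:cheap}
\zeta_v=c_k\pi_v\text{ on }D_u,\qquad \theta\pm\zeta_v\in\V_u,\qquad r_q(\theta\pm\zeta_v)\le2V_k .
\end{equation}
This step is also valid for $k=L-1$. From here on let $k\le L-2$.

\emph{Averaging.} If $k+\ell<L$, the nodes of depth $k+\ell$ are about to become near. Delete the $m=K^{\ell+1}$ signs of their children. For at least half of the patterns that remain, more than $3/4$ of the sign vectors survived the previous step.

Our conditions on $(\theta,\zeta,\xi)$ are convex, and $\Phi$ is affine in the signs. By Lemma~\ref{lem:tools}(b), we obtain such a system for each signed unit vector $\pm e_i\in\reals^m$ in place of the sign vector. Call its field $\theta^{\pm i}$. Average these $2m$ systems, and call the resulting field $\bar\theta$. For the newly near nodes, use the directions $\xi_i=(\theta^{+i}-\theta^{-i})/(2m)$. They have the form required in (ii), with coefficient $\tau_{k+\ell,k}$. Each $\bar\theta\pm\xi_i$ is a convex combination of the fields $\theta^{\pm j}$, so it lies in $\V_u$ and has regret at most $V_k$. If $k+\ell\ge L$, simply put $\bar\theta=\theta$.

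\emph{Counting.} What remains of a pattern is one pattern $\omega_v$ at each child $v$. For at least half of these tuples we have a field $\bar\theta$, equal to $\sum_v\Phi(\omega_v)$ on $D_u$. Color the tuple by an option that is best at $\bar\theta$. Lemma~\ref{lem:tools}(c) gives $q'$ and $v$ such that at least $31/32$ of the patterns $\omega_v$ extend to a tuple of color $q'$. For each, choose an extension and put
\[
\theta'=\bar\theta+t\zeta_v,\qquad \xi'_{z'}=\xi_{z'}/4,
\]
where $z'$ ranges over the children of the nodes $z$ that are near for $v$. These have the required restrictions to $D_v$.

By Lemma~\ref{lem:tools}(a), $r_{q'}(\bar\theta+\zeta_v)\le4V_k$ and $r_{q'}(\bar\theta\pm\xi_{z'})\le2V_{|z|-\ell}$, while $r_{q'}(\bar\theta)=0$. Convexity shows that $\theta'$ and $\theta'\pm\xi'_{z'}$ lie in $\V_u$, and that
\[
r_{q'}(\theta')\le4tV_k\le V_{k+1},\qquad
r_{q'}(\theta'\pm\xi'_{z'})\le V_{k+1}+\tfrac12V_{|z|-\ell}\le V_{|z|-\ell}.
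\]
The last inequality uses $|z|\le k+\ell$.

\emph{Checking the margin.} It remains to check the values on $D_u\setminus D_v$ for targets under $v$. The directions $\xi'_{z'}$ vanish there. Outside the siblings' zones, $\theta'=tc_k\pi_v$ has value at least $\gamma$.

Inside a sibling's zone we use \eqref{eq:sibling}. A node $z$ that still carries signs has $\rho^{-|z|}\le a_k/\rho$. Its pulls contribute at most $Kba_k/\rho\le b^2/2$ in absolute value, which its term $x_zn_z$ covers. The terms $-\delta x'_zn_z$ together contribute at least $-2\delta La_kb$. Since $K^{3\ell-1}\ge8L\,4^\ell$, we have $tc_k\ge4\delta La_k$. The value of $\theta'$ is therefore at least $tc_kb/2\ge\gamma$. Hence $\theta'$ and $\theta'\pm\xi'_{z'}$ lie in $\V_v$.
\end{proof}

\begin{proof}[Proof of the lower bound for $d=2$]
At depth $L-1$, the field $\theta$ in \eqref{eq:cheap} vanishes on $D_u$. So for each child $v$, the field $\theta+\zeta_v$ lies in $\V_v$ and vanishes on $D_v$. Lemma~\ref{lem:tools}(d) gives $2V_{L-1}\ge\gamma/4$. Thus $T\ge K^{\ell L-O(L)}=K^{\Omega(L^{3/2})}$, which completes the proof of Theorem~\ref{thm:main}.
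\end{proof}

\appendix
\section{Proofs}

Write $\phi_\theta(w,y)=\E_{p\sim w}\ip{\theta(p)}{y-p}$.

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Fix an option $q$ and an outcome $y$. The slack condition says that
\[
\min_{\theta\in\Theta_G}\max_{q'}\ \big[A_{q'}(\theta)-A_q(\theta)-\phi_\theta(w_q,y)\big]\ge-\alpha .
\]
By the minimax theorem, there is a distribution on $q'$ under which the expected bracket is at least $-\alpha$ for every $\theta$. In state $q$, forecast from $w_q$ and use this distribution as the transition on outcome $y$. Then, for all $\theta$ simultaneously,
\[
\sum_{t\le T}\ip{\theta(p_t)}{y_t-p_t}\le\alpha T+A_{q_{T+1}}(\theta)-A_{q_1}(\theta)+\sum_{t\le T}m_t(\theta),
\]
where the $m_t$ are martingale differences that are affine in $\theta$ and are $O(\Lambda)$ on $\Theta_G$. Each of the $d|G|+1$ coefficients of $\sum_tm_t$ has expected absolute value $O(\Lambda\sqrt T)$. Maximize over $\theta$ and take expectations.
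\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:down}]
By scaling we may take $C=1$. The options are the pairs $q=(\text{state},t)$ with $t\le T$, with the forecaster's distributions. Let $q_1$ be the initial option, and make it the successor of every option with $t=T$.

For a field $f$ bounded by $1$, let $W_f(q)$ be the largest expected sum of $\phi_f(w_s,y_s)-\eps$ over rounds $s=t,\dots,T$ that an adversary can obtain from $q$. Then $|W_f|=O(T)$, and $W_f(q_1)\le0$ by calibration. Because the adversary sees the state, dynamic programming gives, for every option $q$ and outcome $y$,
\[
W_f(q)\ge\phi_f(w_q,y)-\eps+\E\,W_f(q'),
\]
where $q'$ is the successor. For $\theta=\sum_{i\le N}z_if_i$, define
\[
A_q(\theta)=-\sum_i\Big(\frac{1+z_i}2W_{f_i}(q)+\frac{1-z_i}2W_{-f_i}(q)\Big).
\]
Adding the inequalities with these nonnegative weights gives
\[
r_q(\theta)\ge\E A_{q'}(\theta)-A_q(\theta)\ge\phi_\theta(w_q,y)-N\eps .
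\]
The maximum defining the gap is attained at an outcome, so the slack is $N\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:answer}]
The shortfall is at most $\eta^2\mu$. Comparing with the answer $(j,i+1)$ gives $f_j\le\nu_i(1+\eta)(1+\eta\mu)$, which proves the first inequality.

For the second, let $x=\min_{j'}f_{j'}$, and let $\nu_{i'}$ be the largest grid value strictly below $\nu$. Compare with the answer that names a minimizer and $i'$. Since $f_j\ge x$ and $(i-i')\eta\ge1-\nu_{i'}/\nu_i\ge\eta/2$,
\[
\eta^2\mu\ge\Big(1-\frac{\nu_{i'}}{\nu_i}\Big)\Big(1-\frac{x}{\nu_{i'}}\Big).
\]
Hence $x\ge\nu_{i'}(1-2\eta\mu)$. Finally, $\nu(1-\eta)\le\nu_{i'}\le\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
Pad every history to $D$ batches with empty ones. Pay $\sum_k\Lambda_ka_k(\theta)$, where $a_k$ is the total score of batch $k$ and $\Lambda_k=\eta^{-6(D-k+1)}$. The weight is as claimed. Since gaps are at most $1$, it suffices to show that a history that is dishonest for $\theta$ has regret at least $1$ there.

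Let $b_k$ be the best possible score of batch $k$, and let $e_k=b_k-a_k\ge0$. Answering with $i=I$ shows that $b_k\ge-2\eta^{-2}$ on every history. Legality gives $b_k\le2\eta^{-2}\mu$, where $\mu$ refers to the preceding batches.

Let $k$ be the first batch with a shortfall above $\eta^2$, so that $e_k>\eta^2$. For $j>k$ we then have
\[
a_j\le2\eta^{-4}(e_k+\dots+e_{j-1})-e_j .
\]
Since $\sum_{j>i}\Lambda_j\le2\eta^6\Lambda_i$, it follows that $\sum_{j>k}\Lambda_ja_j\le4\eta^2\Lambda_ke_k$.

Compare with the history that agrees before batch $k$ and gives best answers from then on. From batch $k$ onward it earns at least $\Lambda_k(b_k-4\eta^4)$. The regret of the dishonest history is therefore at least
\[
\Lambda_k\big((1-4\eta^2)e_k-4\eta^4\big)\ge\Lambda_k\eta^2/2\ge1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Write $x=x_i$, and let $\Sigma$ be the sum of $x(p)$ over the cell. With $p$ ranging over the cell, ask the queries
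\[
(x(p))_p,\qquad (2\Sigma-x(p))_p,\qquad (\Sigma).
\]
Each function is a nonempty sum of at most $2n$ terms $x(p)\ge2-\mu$, and $n\eta=R^{-3}$, so the queries are legal. Levels never fall below $\eps/R$, so the functions are bounded by $U$. Let the answers have values $\nu^-,\nu^+,\nu^0$, and let the first two name the points $p^-,p^+$. We apply Lemma~\ref{lem:answer} throughout.

If $\nu^-\ge2-\frac1{2R}$, then every $p$ in the cell has
\[
x(p)\ge(2-\tfrac1{2R})(1-3\eta\mu)\ge2-\mu/R,
\]
and we keep the sign.

If instead $\nu^0\le4n$ and $2\nu^0-\nu^+\le2+\frac1{2R}$, then every $p$ has
\[
x(p)\le2\nu^0(1+3\eta\mu)-\min\{\nu^+,8n\}(1-3\eta\mu)\le2+\tfrac1{2R}+48n\eta\mu\le2+\mu/R,
\]
and we reverse the sign.

Otherwise we return $p^-$ and $p^+$. Suppose $\mu=1$. Then $x(p^-)\le\nu^-(1+3\eta)\le2-\frac1{4R}$. If $\nu^0\le4n$, then $2\nu^0-\nu^+>2+\frac1{2R}$, so
\[
x(p^+)\ge2\nu^0(1-3\eta)-\nu^+(1+3\eta)\ge2+\tfrac1{4R}.
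\]
If $\nu^0>4n$, then $\Sigma\ge3.5n$. Also $2\Sigma-x(p^+)$ is within a factor $1+7\eta$ of the minimum in its query. Hence $x(p^+)\ge\max_px(p)-14\eta\Sigma\ge\Sigma(1/n-14\eta)\ge3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rim}]
Let $u$ be the parent of $v$, at depth $k$. Fix $p\in D_v$ and a target $a$. For affine $F$, write $[F]=F(a)-F(p)$, which is the value of $\nabla F$.

If $a$ lies under a sibling of $v$, then $[H_v]\ge1-\cos(2\pi/K)-4/\rho\ge7/K^2$ and $|[Z_u]|\le2/\rho$. Thus
\begin{equation}\label{eq:rim}
\pm[Z_u]+b[H_v]\ge1/(5K^2),
\end{equation}
which proves the first assertion.

We next show, by induction on the depth of $v$, that
\begin{equation}\label{eq:cone}
[Z_v]\ge\|[X_v]\|\qquad\text{whenever $p\in D_v$ and $a$ is not under $v$}.
\end{equation}
If $a$ lies under a sibling, \eqref{eq:rim} gives $[Z_v]\ge\rho^2/(5K^2)\ge4\rho\ge\|[X_v]\|$. Otherwise $a$ is not under $u$. Then \eqref{eq:cone} for $u$ and the bound $|[H_v]|\le\|[X_u]\|$ give
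\[
[Z_v]\ge\rho^2(1-b)\|[X_u]\|\ge\|[X_v]\|.
\]

Finally, suppose $a$ is not under $u$, and let $B=\lambda_{k+1}[Z_v]\ge0$ be the value of $n_v$. By the last display, the value $4b\lambda_k[H_v]$ of $2(n_v+o_v)$ is at most $4bB/(1-b)\le B/4$ in absolute value. By \eqref{eq:cone} and the definitions, each $e\in E_v$ has absolute value at most $\lambda_{k+1}([Z_v]+\|[X_v]\|)\le2B$. Every wall of $v$ therefore has value at least $B-B/4-2K\cdot2B/(8K)\ge0$.
\end{proof}

\end{document}
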